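# A Root-Exponential Minimax Rate for Box-Counting Joint Level Sets in Gaussian and Poisson Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a bounded design density, a level set of a bounded field on $[0,1]^d$ can be estimated from $n$ noisy samples at a polynomial rate if its boundary satisfies a box-counting condition. The field itself may be arbitrarily rough. We determine how far this guarantee extends to sets defined by several thresholds. Let $S$ be the set on which two bounded fields both exceed given levels, and impose the box-counting condition on $S$ alone. For Gaussian noise of known variance, and for Poisson counts with intensities bounded away from zero, the minimax risk in the weighted symmetric difference metric of Willett and Nowak is
$$\exp\big(-(1+o(1))\sqrt{\log n}\big)$$
in every fixed dimension. Thus $S$ can be estimated faster than any power of $1/\log n$, but at no polynomial rate. The lower bound comes from a Monge–Ampère inequality for amoebas of plane curves, and an explicit estimator attains its constant. In the same model we classify all Boolean combinations of a fixed number of thresholds. The rate is polynomial, root-exponential or logarithmic, according to a simple combinatorial property of the combination.

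## 1. INTRODUCTION

The region sought in a set estimation problem is often specified by more than one measurement. A flood plain may be the land that is both low and poorly drained, and a brain imaging study may ask which tissue responds to both of two tasks. In each case the target is the set on which a vector-valued field satisfies a criterion built from several thresholds.

For a single threshold, Willett and Nowak [1] showed that the set can be estimated without estimating the field. Their tree-based estimator attains the rate $n^{-1/d}$, up to logarithmic factors, under a condition on the boundary of the set and no smoothness condition on the field. They introduce set estimation for general criteria, and they list Gaussian and Poisson observations as future work. It is natural to expect a regular boundary to give a polynomial rate in this wider setting too.

We show that this fails for the conjunction of two thresholds. With known Gaussian or Poisson noise, and with regularity assumed only for the target set, the minimax risk is $\exp(-(1+o(1))\sqrt{\log n})$ (Theorem 1). The constant in the exponent does not depend on the dimension, the noise level or the choice between the two noise models. The lower bound uses only the empty set and the whole cube as targets, so stronger conditions on the boundary cannot remove it. It does use fields that vary on scales finer than the sample spacing, as the model of [1] permits.

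Theorem 2 treats every Boolean criterion in the same model. Parities have polynomial rates, conjunctions and disjunctions have root-exponential rates, and a rule such as "at least two out of three" has a logarithmic rate.

### 1.1. Relationship to previous work

The results of [1] build on dyadic decision trees [2] and were developed further in [3, 4]. All of these concern one threshold. Maullin-Sapey, Schwartzman and Nichols [5] construct confidence regions for intersections and unions of level sets, assuming continuous fields whose estimates satisfy a functional central limit theorem. We know of no earlier minimax rate for such sets without regularity of the fields.

Our statistical reductions adapt the method of moment matching and unbiased polynomial estimation [6, 7]. Its usual form approximates a nonsmooth function uniformly, which here gives only the upper bound $\log\log n/\log n$. Set estimation needs only a polynomial with approximately the right sign. Such polynomials for intersections of halfspaces were studied by Minsky and Papert [8], constructed by Beigel, Reingold and Spielman [9] from Newman's rational functions [10], and shown to have optimal degree up to constants by Sherstov [11]. We use the construction of [9, 10] in Section 5.

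Theorem 1 requires the sharp size of the coefficients rather than the order of the degree. We obtain it from an inequality of Passare and Rullgård [12, 13]. Our extremal polynomial is suggested by the dimer model, in which products over roots of unity and the sign pattern of a quadrant both occur [14]. No result about dimers is needed in the proofs.

### 1.2. Notation

Let $f=(f_1,\dots,f_m):[0,1]^d\to[-1,1]^m$ be measurable, with all thresholds shifted to zero. A *rule* is a function $B:\{-1,1\}^m\to\{0,1\}$ that depends on each of its arguments. With $\operatorname{sgn}0=1$, put
$$K=\{u\in\mathbb R^m:B(\operatorname{sgn}u)=1\},\qquad S=\{x:f(x)\in K\}.$$
The *conjunction* is the rule with $m=2$ and $K=[0,\infty)^2$. Let $K_+$ and $K_-$ be the intersections of $[-1,1]^m$ with the closures of $K$ and $K^c$. Both contain the origin.

We observe i.i.d. pairs $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\sim P_X$. Given $x_i$, the coordinates of $y_i$ are independent and follow one of two models:

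- **Gaussian:** $y_{ij}\sim N(f_j(x_i),v)$, where $v>0$.
- **Poisson:** $y_{ij}\sim\mathrm{Poisson}(v+f_j(x_i))$, where $v>1$.

The model and $v$ are known. We write $P_u$ for the law of $y_i$ when $f(x_i)=u$.

Fix $c_0\ge1$ and $c_1>0$. The class $\mathcal D$ consists of all pairs $(f,P_X)$ with two properties. First, $P_X$ has a density bounded by $c_0$. Second, for every integer $M\ge 1$, the boundary of $S$ relative to $[0,1]^d$ meets at most $c_1M^{d-1}$ cells of the regular partition into $M^d$ cubes.

Constants $c,C>0$ may depend on $d,m,v,c_0,c_1$, and $|U|$ denotes Lebesgue measure. The *degree* of a polynomial $q$ is its largest degree in a single variable. The sum of the absolute values of its coefficients is $\|q\|$.

## 2. ERROR METRICS FOR JOINT LEVEL SETS

An error should be weighted by how far the field is from changing the decision. Let $w(u)$ be the distance from $u$ to $\partial K$ in the maximum norm, so that $\min_j|u_j|\le w(u)\le1$ on $[-1,1]^m$. Define the loss of a set $F$ and the minimax risk by
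$$L(F)=\int_{S\triangle F}w(f(x))\,dP_X,\qquad \mathcal E_n=\inf_{\widehat S}\sup_{\mathcal D}\mathbb E\,L(\widehat S).\tag{1}$$
For $m=1$ this loss is the excess risk of [1], up to normalization. For the conjunction, $w(u)=|\min(u_1,u_2)|$, so it is the same excess risk applied to the scalar field $\min(f_1,f_2)$. The difference is that we have no unbiased observation of that field.

Two remarks explain the assumptions. First, it matters that only $S$ is regular. For any estimates $\widehat S_1,\widehat S_2$ of the individual level sets, $L(\widehat S_1\cap\widehat S_2)$ is at most the sum of the two scalar losses. Hence polynomial rates persist if both individual level sets satisfy the box-counting condition.

Second, some knowledge of the noise is necessary. Suppose, as in [1], that we know only that $y_i$ is bounded with conditional mean $f(x_i)$. Take $P_X$ uniform, and let $\nu$ be uniform on $\{(\frac34,-\frac14),(-\frac14,\frac34)\}$. Under one hypothesis, $f\equiv(\frac14,\frac14)$ and $y_i\sim\nu$. Under another, $f$ takes independent $\nu$-distributed values on $H$ equal cells and $y_i=f(x_i)$.

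For the conjunction, $S$ is the whole cube under the first hypothesis and empty under the second, and $w(f)\equiv\frac14$ under both. The two laws of the data are within $n^2/H$ in total variation. Letting $H\to\infty$ shows that the minimax risk is then at least $1/8$ for every $n$.

## 3. SET ESTIMATION PROCEDURE

We transform the observations and then solve a scalar level set problem. For $0<\epsilon\le1$, call a real polynomial $q$ an *$\epsilon$-separator* if
$$q\le0\ \text{ on }K_-,\qquad q\ge w/\epsilon-2\ \text{ on }K_+.\tag{2}$$
The second condition holds whenever $q\ge-1$ on $K_+$ and $q\ge1/\epsilon$ on $K_+\cap\{w\ge\epsilon\}$.

In one coordinate, $u^j$ has the unbiased estimator
$$g_j(y)=\mathbb E_Z\,(y+\mathrm i\sqrt v\,Z)^j\quad\text{or}\quad g_j(y)=\sum_{l=0}^j\binom jl(-v)^{j-l}\,y(y-1)\cdots(y-l+1)$$
in the Gaussian and Poisson models respectively. Here $Z$ is standard normal. Replacing each monomial of $q$ by the corresponding product of $g_j$'s gives a statistic $g$ with $\mathbb E_ug=q(u)$.

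Partition $[0,1]^d$ into $M^d$ cubes, where $M=\lceil1/\epsilon\rceil$, and define
$$Z_A=\frac1n\sum_{i=1}^n\big(g(y_i)-1\big)\mathbb I_{\{x_i\in A\}},\qquad \widehat S=\bigcup_{A:\,Z_A>0}A.\tag{3}$$
A fixed partition suffices, because the risk will be governed by the choice of $q$.

For the conjunction, fix $0<\lambda<1$ and an odd integer $k$, and set
$$h(a,b)=(1-a)(1-b)-\lambda ab,\qquad P(s,t)=\prod_{a^k=s}\ \prod_{b^k=t}h(a,b).\tag{4}$$
The products run over complex roots, with multiplicity. By invariance under $k$th roots of unity and under conjugation, $P$ is a real polynomial of degree $k$. Our separator is
$$q(s,t)=-\int_{[0,1]^2}P(e^{-\tau_1}s,e^{-\tau_2}t)\,d\tau.\tag{5}$$
The averaging prevents real zeros of $P$ inside the quadrant from affecting the estimate.

## 4. PERFORMANCE ANALYSIS

Our main result is the following.

**Theorem 1.** *For the conjunction, in either noise model and for fixed $d\ge1$, $v$, $c_0$ and $c_1$,*
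$$\lim_{n\to\infty}\frac{\log(1/\mathcal E_n)}{\sqrt{\log n}}=1.$$
*The same limit holds if $P_X$ is known to be uniform and $S$ is known to be either empty or $[0,1]^d$.*

We first reduce both bounds to questions about polynomials. We then answer these questions using the Ronkin function.

### 4.1. Two reductions

The lemmas in this subsection apply to every rule.

**Lemma 1.** *If $q$ is an $\epsilon$-separator of degree at most $D$, where $D\ge1$, then the estimator (3) satisfies*
$$\sup_{\mathcal D}\mathbb E\,L(\widehat S)\le C\epsilon+\frac{C(1+\|q\|)^2(CD)^{2mD}}{n\,\epsilon^d}.$$

*Proof.* In the Gaussian model $g_j(y)^2\le\mathbb E_Z|y+\mathrm i\sqrt vZ|^{2j}$, and in the Poisson model $|g_j(y)|\le(y+v)^j$. Using $\xi^{2j}\le(2j)!\,e^\xi$ for $\xi\ge0$, we get $\mathbb E_ug_j^2\le(CD)^{2D}$ for $j\le D$. Independence of the coordinates and Minkowski's inequality give
$$V:=\sup_{u\in[-1,1]^m}\mathbb E_u(g-1)^2\le(1+\|q\|)^2(CD)^{2mD}.$$
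Writing $p_A=P_X(A)$, we have $\mathbb EZ_A=\int_A(q(f)-1)\,dP_X$ and $\operatorname{Var}Z_A\le Vp_A/n$.

Cells that meet $\partial S$ contribute at most $c_0c_1/M$ to the loss. Cells $A\subset S$ with $\int_Aw(f)\,dP_X\le4\epsilon p_A$ contribute at most $4\epsilon$ in total. By (2), every other cell satisfies $\mathbb EZ_A\ge p_A$ if $A\subset S$, and $\mathbb EZ_A\le-p_A$ if $A\subset S^c$. Such a cell, if $p_A>0$, is mislabelled with probability at most $V/(np_A)$ by Chebyshev's inequality. It therefore contributes at most $V/n$ to the risk. Summing over the $M^d$ cells proves the lemma. ∎

**Lemma 2.** *Let $\mu_\pm$ be finitely supported probability measures on $K_\pm$ such that*
$$\int w\,d\mu_\pm\ge\omega,\qquad\Big|\int u^\alpha\,d(\mu_+-\mu_-)\Big|\le\delta\quad\text{for every multi-index }\alpha.$$
*If $n\delta^2\le e^{-m/v}/4$, then $\mathcal E_n\ge\omega/36$. This holds even with $P_X$ uniform and $S\in\{\emptyset,[0,1]^d\}$.*

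*Proof.* Let $\nu_\pm$ be the average of $\mu_\pm$ and the point mass at the origin. Put $\Lambda_u=dP_u/dP_0$. In both models, direct calculation gives $\mathbb E_0\Lambda_u\Lambda_{u'}=e^{u\cdot u'/v}$.

The mixtures $P_\pm=\int P_u\,d\nu_\pm$ have densities $\Lambda_\pm\ge\frac12$ with respect to $P_0$. Hence
$$\chi^2(P_+,P_-)\le2\,\mathbb E_0(\Lambda_+-\Lambda_-)^2=2\sum_\alpha\frac{\big(\int u^\alpha\,d(\nu_+-\nu_-)\big)^2}{v^{|\alpha|}\,\alpha!}\le\frac{\delta^2e^{m/v}}2.$$
Pinsker's inequality gives $\mathrm{TV}(P_+^n,P_-^n)\le\frac14$. Move the atoms slightly, within the cube, so that $\nu_+$ is supported in $K$ and $\nu_-$ in $K^c$. By continuity we can keep $\mathrm{TV}(P_+^n,P_-^n)\le\frac13$ and $\int w\,d\nu_\pm\ge\omega/3$.

Divide $[0,1]^d$ into $H\ge6n^2$ equal cells. Under hypothesis $\pm$, let $f$ be constant on each cell, with independent values drawn from $\nu_\pm$. Then $S$ is the whole cube under $+$ and empty under $-$. Given design points in distinct cells, the responses have law $P_\pm^n$. The two laws of the data are therefore within $\frac13+n^2/H\le\frac12$ in total variation.

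Given the data, the value of $f$ on an unvisited cell still has law $\nu_\pm$. Visited cells have total volume at most $n/H$. The sum of the two Bayes risks of any estimator is thus at least
$$\frac\omega3\Big(\mathbb E_+\big[1-|\widehat S|\big]+\mathbb E_-|\widehat S|-\frac{2n}H\Big)\ge\frac\omega3\Big(1-\frac12-\frac13\Big)=\frac\omega{18}.$$
One of the two risks is at least $\omega/36$. ∎

### 4.2. The Ronkin function

For a nonzero polynomial $p(s,t)$ and $z\in\mathbb R^2$, let $N_p(z)$ be the mean of $\log|p|$ over the torus $\{|s|=e^{z_1},\,|t|=e^{z_2}\}$. This is the *Ronkin function* of $p$. It is finite and convex [12], and by Jensen's formula it is nondecreasing in each coordinate. The *amoeba* $\mathcal A_p$ is the set of $z$ for which $p$ has a zero on this torus.

We use one external result about these objects. Write $\partial N_p(U)$ for the set of all subgradients of $N_p$ at points of $U$.

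**Passare–Rullgård inequality** ([12]; see also [13, Corollary 2]). *For every nonzero polynomial $p$ in two variables and every Borel set $U\subset\mathbb R^2$,*
$$|\partial N_p(U)|\ge\pi^{-2}\,|U\cap\mathcal A_p|.\tag{6}$$

The next lemma compares $N_p$ with the real values of $p$. Part (a) is Mahler's classical coefficient bound.

**Lemma 3.** *There is an absolute constant $C_0$ such that every nonzero $p=\sum p_{ij}s^it^j$ of degree at most $D$ satisfies, for all $z$ and all choices of signs,*

(a) $\displaystyle\sum_{i,j}|p_{ij}|\,e^{iz_1+jz_2}\le4^De^{N_p(z)}$;

(b) $\displaystyle\int_{[0,1]^2}\log\big|p(\pm e^{z_1-\tau_1},\pm e^{z_2-\tau_2})\big|\,d\tau\ge N_p(z)-C_0D$.

*Proof.* After rescaling and reflecting, we may take $z=0$ and both signs positive. A univariate polynomial $c\prod_l(s-\zeta_l)$ has mean logarithmic modulus $N=\log|c|+\sum_l\log^+|\zeta_l|$ on the unit circle. Its coefficient of $s^i$ is therefore at most $\binom Die^N$ in absolute value. Applying this in each variable gives $|p_{ij}|\le\binom Di\binom Dje^{N_p(0)}$, which proves (a).

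For (b), we have
$$\int_0^1\log|e^{-\tau}-\zeta|\,d\tau\ge\log^+|\zeta|-C_0/2$$
uniformly in $\zeta\in\mathbb C$. Indeed, if $|\zeta|\ge2$ then $|e^{-\tau}-\zeta|\ge|\zeta|/2$. If $|\zeta|\le2$, use $|e^{-\tau}-\zeta|\ge|e^{-\tau}-\operatorname{Re}\zeta|$ and integrability of the logarithm. Summing over the roots gives the univariate version of (b), with error $C_0D/2$. Apply it in each variable in turn, using Fubini's theorem. ∎

### 4.3. Proof of the upper bound in Theorem 1

Let $P$ be as in (4), and put $a_*=1/(1+\sqrt\lambda)$. We first show that
$$P\ge0\ \text{ on }K_-,\qquad P\le1\ \text{ on }K_+,\qquad P\le0\ \text{ on }(a_*^k,1]^2.\tag{7}$$

For $(s,t)\in[-1,1]^2$, let $a_0,b_0$ be the real $k$th roots of $s,t$. Since $k$ is odd, all factors in (4) other than $h(a_0,b_0)$ occur in conjugate pairs. Thus $P(s,t)$ is a nonnegative multiple of $h(a_0,b_0)$. Now $h(a_0,b_0)\ge0$ if $a_0b_0\le0$ or both roots are negative, and $h(a_0,b_0)<0$ if $a_0,b_0\in(a_*,1]$. This proves the first and third claims.

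For the second claim, it suffices by continuity to consider $s,t\in[0,1)$ with $h(a_0,b_0)>0$. Put $\beta(a)=a/(1-a)$. Then $\lambda|\beta(a)\beta(b)|\le\lambda\beta(a_0)\beta(b_0)<1$ for all roots $a,b$. Expanding the logarithm gives
$$P(s,t)=(1-s)^k(1-t)^k\exp\Big(-\sum_{j\ge1}\frac{\lambda^j}j\,\Sigma_j(s)\Sigma_j(t)\Big),\qquad\Sigma_j(s)=\sum_{a^k=s}\beta(a)^j.$$
The power series of $\beta(a)^j$ has nonnegative coefficients. Summing over the roots keeps only the powers divisible by $k$, so $\Sigma_j\ge0$ on $[0,1)$. Hence $P(s,t)\le1$, and (7) follows.

Next we estimate the size of $P$. From (4), $N_P(z)=k^2N_h(z/k)$. Since $h=(1-a)-b\,(1-(1-\lambda)a)$, Jensen's formula in $b$ gives
$$N_h(\log\rho,\log\rho)=\operatorname*{mean}_{|a|=\rho}\ \log\max\big\{|1-a|,\ \rho\,|1-(1-\lambda)a|\big\}.\tag{8}$$
On the unit circle, $|1-(1-\lambda)a|^2=\lambda^2+(1-\lambda)|1-a|^2$. For $\rho=1$, the maximum in (8) is therefore at most $|1-(1-\lambda)a|/\sqrt{1-\lambda}$. The logarithm of the numerator has mean zero, so $N_h(0)\le-\frac12\log(1-\lambda)$. By Lemma 3(a), the polynomial $q$ in (5) satisfies
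$$\|q\|\le\|P\|\le4^k(1-\lambda)^{-k^2/2}.\tag{9}$$

Now fix $\rho\in(a_*,1)$ and set $\epsilon=\rho^k$. In (8), $\log|1-a|$ has mean zero. The second entry of the maximum is strictly larger near $a=\rho$, because $h(\rho,\rho)<0$. Thus $c_\rho:=N_h(\log\rho,\log\rho)>0$.

By (7), $q\le0$ on $K_-$ and $q\ge-1$ on $K_+$. If $s,t\in[\epsilon,1]$ and $k$ is so large that $\rho e^{-1/k}>a_*$, then $P\le0$ throughout the integral (5). Jensen's inequality, Lemma 3(b) and monotonicity of $N_P$ give
$$q(s,t)\ge\exp(c_\rho k^2-C_0k)\ge1/\epsilon$$
for large $k$. So $q$ is an $\epsilon$-separator.

Take the largest odd $k$ with $(1-\lambda)^{-k^2}\le n^{1-\lambda}$. Then $k\asymp\sqrt{\log n}$, and by (9) the second term in Lemma 1 is at most $n^{-\lambda}e^{O(k\log k)}=o(\epsilon)$. Consequently
$$\liminf_{n\to\infty}\frac{\log(1/\mathcal E_n)}{\sqrt{\log n}}\ge\log(1/\rho)\sqrt{\frac{1-\lambda}{-\log(1-\lambda)}}.$$
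As $\rho\downarrow a_*$ and then $\lambda\downarrow0$, the right side tends to $1$. ∎

### 4.4. Proof of the lower bound in Theorem 1

The following proposition shows that the growth in (9) is asymptotically necessary. For a real polynomial $q$ and $s,t>0$, write
$$\Pi(s,t)=q(s,t)\,q(-s,t)\,q(s,-t)\,q(-s,-t).$$

**Proposition 1.** *Fix $0<\kappa<1$. For all sufficiently large $J$, with $\epsilon=e^{-J}$ and $D=\lceil J^{3/2}\rceil$, no real polynomial $q$ of degree at most $D$ satisfies all of the following:*

(i) $\|q\|\le e^{\kappa J^2/2}$;

(ii) *$\Pi<0$ on $[\epsilon,1]^2$, and at least one of the four numbers $|q(\pm\epsilon,\pm\epsilon)|$ is at least $1$;*

(iii) *$\Pi(s,t)<0$ whenever $(s,t)\in(0,1]^2$ and all four numbers $|q(\pm s,\pm t)|$ exceed $1$.*

*Proof.* Choose $\theta,R\in(0,1)$ with $\theta R^2>\kappa$, and put $\ell=(1-R)/3$ and $\eta=\ell^2/13$. These numbers do not depend on $J$. Suppose that $q$ exists, and define
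$$\psi(z)=J^{-2}N_q(-Jz),\qquad\mathcal A=-J^{-1}\mathcal A_q.$$
The function $\psi$ is convex and nonincreasing in each coordinate. By (i), $\psi\le\kappa/2$ on $Q=[0,\infty)^2$. Inequality (6) is invariant under this rescaling, so
$$|\partial\psi(U)|\ge\pi^{-2}|U\cap\mathcal A|.\tag{10}$$

*Step 1: a negative product forces a point of the amoeba.* Suppose that $q$ has no zero on the torus $|s|=s_0$, $|t|=t_0$. By the argument principle, the number of zeros of $q(\cdot,t)$ in $|s|<s_0$ is the same for all $t$ with $|t|=t_0$. For $t=\pm t_0$ the nonreal zeros occur in pairs. The number is then odd exactly when $q(s_0,t)q(-s_0,t)<0$. Hence $\Pi(s_0,t_0)>0$.

It follows that $z\in\mathcal A$ whenever $\Pi(e^{-Jz_1},e^{-Jz_2})<0$. In particular, (ii) gives $[0,1]^2\subset\mathcal A$.

*Step 2: the amoeba almost fills the set where $\psi\ge\eta$.* Tile $Q$ by squares of side $1/J$. Consider a tile that meets $\{\psi\ge\eta\}$, and let $z^0$ be its lower left corner. By monotonicity, $N:=N_q(-Jz^0)\ge\eta J^2$. For each choice of signs, Lemma 3 shows that
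$$N+D\log4-\log\big|q(\pm e^{-Jz_1},\pm e^{-Jz_2})\big|$$
is nonnegative on the tile and has mean at most $(C_0+\log4)D$ there.

By Markov's inequality, the fraction of the tile on which one of the four values has modulus at most $1$ is at most $4(C_0+\log4)D/(\eta J^2)$. By (iii) and Step 1, the rest of the tile lies in $\mathcal A$. Summing over tiles gives
$$\big|\{z\in[0,1/\eta]^2:\psi(z)\ge\eta\}\setminus\mathcal A\big|=O(J^{-1/2}),\tag{11}$$
with a constant depending only on $\eta$.

*Step 3: $\psi$ is bounded below on a fixed square.* Let $\Omega=\psi(R+\ell,R+\ell)-\psi(1,1)$. If $\xi$ is a subgradient of $\psi$ at $z\in[R+2\ell,1]^2$, then
$$0\le-\ell\,\xi_j\le\psi(z-\ell e_j)-\psi(z)\le\Omega,\qquad j=1,2.$$
This square has side $\ell$ and lies in $\mathcal A$. So (10) gives $(\Omega/\ell)^2\ge\ell^2/\pi^2$, that is, $\Omega\ge\ell^2/\pi$. By (ii) and Lemma 3(a), $\psi(1,1)\ge-J^{-2}D\log4$. For large $J$, monotonicity now gives
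$$\psi\ge\ell^2/4\quad\text{on }[R,R+\ell]^2.\tag{12}$$

*Step 4: comparison with an explicit solution.* Define
$$F(r)=\frac2\pi\int_r^\infty\sqrt{(R^2-\xi^2)_+}\;d\xi,\qquad\Phi(z)=F(\sqrt{z_1z_2}).$$
The function $\Phi$ is continuous and nonnegative on $Q$, and continuously differentiable in its interior. It equals $R^2/2$ on the axes, and it vanishes together with its gradient where $z_1z_2\ge R^2$. Where $0<r=\sqrt{z_1z_2}<R$, we have
$$\Phi_{jj}=\frac{r^2F''-rF'}{4z_j^2},\qquad\Phi_{12}=\frac{r^2F''+rF'}{4z_1z_2},\qquad\det\nabla^2\Phi=-\frac{F'F''}{4r}=\frac1{\pi^2}.$$

Set
$$\Psi(z)=\theta\,\Phi(z)+\eta(1+z_1+z_2),\qquad U=\{z\in Q:\psi(z)>\Psi(z)\}.$$
On the axes, $\Psi>\theta R^2/2>\psi$. Also $U\subset[0,1/\eta]^2$, since $\psi<1$ on $Q$. Thus $U$ is a bounded open set whose closure lies in the interior of $Q$. We have $\psi=\Psi$ on $\partial U$ and $\psi\ge\eta$ on $U$.

We now use the standard comparison argument for the Monge–Ampère equation. Let $\varphi$ be an affine function supporting $\psi$ at a point of $U$. Then $\Psi-\varphi$ is negative at that point and nonnegative on $\partial U$. It therefore has a minimum in $U$, where $\nabla\Psi=\nabla\varphi$. Hence $\partial\psi(U)\subset\nabla\Psi(U)$, and
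$$\pi^{-2}|U\cap\mathcal A|\le|\partial\psi(U)|\le|\nabla\Psi(U)|\le\theta^2\pi^{-2}|U|.$$
Together with (11), this gives $(1-\theta^2)|U|\le|U\setminus\mathcal A|=O(J^{-1/2})$.

On $[R,R+\ell]^2$, however, $\Phi=0$ and so $\Psi\le3\eta<\ell^2/4$. By (12), this square lies in $U$. Thus $|U|\ge\ell^2$, a contradiction for large $J$. ∎

Duality turns the proposition into a pair of priors.

**Lemma 4.** *Consider the conjunction and fix $0<\kappa<1$. For all sufficiently large $J$, there are finitely supported probability measures $\mu_\pm$ on $K_\pm\cap[-\frac12,\frac12]^2$ with*
$$\int w\,d\mu_\pm\ge\tfrac14e^{-J-\sqrt J},\qquad\sup_\alpha\Big|\int u^\alpha\,d(\mu_+-\mu_-)\Big|\le\delta:=3e^{-\kappa J^2/2}.$$

*Proof.* Take $\epsilon$ and $D$ as in Proposition 1, and let $G_\pm=K_\pm\cap\{w\ge\epsilon\}$. Let $\mathbf m(u)$ be the vector of monomials $u^\alpha$ with $\alpha\in\{0,\dots,D\}^2$. We claim that the compact convex set
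$$\tfrac12\operatorname{conv}\mathbf m(G_+)+\tfrac12\operatorname{conv}\mathbf m(K_+)-\operatorname{conv}\mathbf m(K_-)\tag{13}$$
contains a vector of maximum norm at most $\delta$.

Otherwise, separation gives a real polynomial $p$ of degree at most $D$, with $\|p\|=1$, such that
$$\tfrac12(A_1+A_2)-A_3>\delta,\qquad\text{where }A_1=\min_{G_+}p,\quad A_2=\min_{K_+}p,\quad A_3=\max_{K_-}p.$$
The origin lies in both $K_+$ and $K_-$, so $A_2\le A_3$. Put
$$q=\frac{p-A_3-\delta}{A_3-A_2+\delta}.$$
Then $\|q\|\le3/\delta=e^{\kappa J^2/2}$, and
$$q<0\ \text{ on }K_-,\qquad q\ge-1\ \text{ on }K_+,\qquad q>1\ \text{ on }G_+.$$
At the points covered by (ii) and (iii), the four values $q(\pm s,\pm t)$ consist of one positive and three negative numbers. So $q$ satisfies (i)–(iii), contradicting Proposition 1.

The claim also holds with the subscripts $+$ and $-$ exchanged in (13). In that case the same argument produces three positive values and one negative value, whose product is again negative.

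Each of the two claims supplies a pair of finitely supported probability measures on $K_+$ and $K_-$. Averaging the two pairs gives measures with mass at least $\frac14$ on $G_+$ and $G_-$ respectively. Their moments differ by at most $\delta$ for $\alpha\in\{0,\dots,D\}^2$.

Finally, shrink both measures by the factor $e^{-\sqrt J}$. This multiplies $w$ by the same factor and does not increase any moment difference. Each remaining moment difference is now at most $2e^{-D\sqrt J}\le2e^{-J^2}\le\delta$. ∎

To finish the proof of Theorem 1, choose $J$ so that $n\delta^2=e^{-2/v}/4$. Then $\kappa J^2=\log n+O(1)$. Lemmas 2 and 4 give $\mathcal E_n\ge e^{-J-\sqrt J}/144$, also for the restricted class in the theorem. Hence
$$\limsup_{n\to\infty}\frac{\log(1/\mathcal E_n)}{\sqrt{\log n}}\le\kappa^{-1/2}.$$
Letting $\kappa\uparrow1$ completes the proof. ∎

## 5. RESULTS FOR GENERAL CRITERIA

Call two sign vectors *neighbors* if they differ in exactly one coordinate. Call a value $b\in\{0,1\}$ *isolated* if $B^{-1}(b)$ contains no pair of neighbors. Both values are isolated exactly when $B$ is parity or its negation, which includes the scalar case $m=1$. For $m\ge2$, the rules "all thresholds are exceeded" and "some threshold is exceeded" each have exactly one isolated value. The majority of three has none.

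**Theorem 2.** *Fix a rule $B$, either noise model, and $d,v,c_0,c_1$. The following bounds hold as $n\to\infty$.*

(a) *If both values are isolated, then*
$$c\,n^{-1/2}\le\mathcal E_n\le C\,n^{-1/(d+2m+1)}.$$

(b) *If exactly one value is isolated, then*
$$\exp\big(-(1+o(1))\sqrt{\log n}\big)\le\mathcal E_n\le\exp\big(-c\sqrt{\log n}\big).$$

(c) *If neither value is isolated, then*
$$\frac c{(\log n)^2}\le\mathcal E_n\le\frac{C\log\log n}{\log n}.$$

The theorem identifies the type of rate. We have not tried to optimize the exponents in (a).

*Proof.* Replacing $B$ by $1-B$ does not change $\mathcal E_n$. If the value $1$ is isolated, then setting any coordinate of a point of $K_+$ to zero gives a point of $\partial K$. In that case $w(u)=\min_j|u_j|$ on $K_+$.

*Part (a).* With the appropriate sign, $q=\pm\epsilon^{-m}\prod_ju_j$ is nonpositive on $K_-$. On $K_+$ it is at least $(w/\epsilon)^m\ge w/\epsilon-1$. Apply Lemma 1 with $\epsilon=n^{-1/(d+2m+1)}$. For the lower bound, apply Lemma 2 to point masses at $cn^{-1/2}\sigma$ and $cn^{-1/2}\sigma'$, where $B(\sigma)=1$ and $B(\sigma')=0$.

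*Part (b), lower bound.* If every two-dimensional face of $\{-1,1\}^m$ contained an even number of points with $B=1$, all second differences of $B$ would vanish modulo $2$. Then $B$ would be affine modulo $2$. Since it depends on every argument, it would be parity or its negation.

So some face contains an odd number of such points. Fix the other $m-2$ coordinates at the values $\pm1$ that define this face. After reflecting the two free coordinates and possibly replacing $B$ by $1-B$, the rule on this face is the conjunction. For free coordinates $(s,t)\in[-\frac12,\frac12]^2$, the weight is $|\min(s,t)|$. Embed the measures of Lemma 4 in these coordinates. Their moment differences are unchanged up to sign, so Lemma 2 gives the same bound as before.

*Part (b), upper bound.* Assume that the value $1$ is isolated. For a large integer $l$, put $k=4ml$ and $\epsilon=2^{-l}$. Following [9, 10], define
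$$W(s)=\prod_{j=0}^k(1+2^js)^{2m},\qquad p(u)=\sum_{\sigma\in\{-1,1\}^m}(2B(\sigma)-1)\prod_{j=1}^mW(\sigma_ju_j).$$
On $[0,1]$, the function $W$ is increasing and $0\le W(-s)\le W(s)$. If $2^{-k}\le s\le1$, then some $2^js$ lies in $[1,2]$, and so $W(-s)\le9^{-m}W(s)$. Summing logarithms gives
$$\log_2W(2^{-i})=m(k-i)^2+O(k),\qquad0\le i\le k.$$

If $\min_j|u_j|\ge2^{-k}$, the term $\sigma=\operatorname{sgn}u$ dominates the sum. Then $p(u)$ has the sign of $2B(\operatorname{sgn}u)-1$, and $|p(u)|\ge\frac12\prod_jW(|u_j|)$. At all other points of the cube,
$$|p(u)|\le\Gamma:=2^mW(2^{-k})W(1)^{m-1},\qquad\log_2\Gamma=m(m-1)k^2+O(k).$$
Hence $q=(p-\Gamma)/(2\Gamma)$ satisfies $q\le0$ on $K_-$ and $q\ge-1$ on $K_+$. On $K_+\cap\{w\ge\epsilon\}$,
$$\log_2(p/\Gamma)\ge m^2(k-l)^2-m(m-1)k^2-O(k)\ge mk^2/2-O(k).$$
Thus $q$ is an $\epsilon$-separator for large $l$. It has degree $O(l)$ and satisfies $\|q\|\le e^{Cl^2}$. Apply Lemma 1 with $l=\lfloor c\sqrt{\log n}\rfloor$ and $c$ small.

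*Part (c), upper bound.* The function equal to $w$ on $K_+$ and $-w$ on $K_-$ is Lipschitz. By the multivariate Jackson theorem, a polynomial $p$ of degree at most $D$ approximates it on the cube within $\epsilon=C/D$. Expansion in Chebyshev polynomials shows that $\|p\|\le C^D$. Then $q=p/\epsilon-1$ satisfies (2). Apply Lemma 1 with $D=\lfloor c\log n/\log\log n\rfloor$ and $c$ small.

*Part (c), lower bound.* Choose $\sigma$ and $j$ such that $B=1$ at both $\sigma$ and its neighbor in direction $j$. Choose $\sigma'$ at which $B$ differs from its value at the neighbor in direction $j$. For $|t|\le\frac12$, define $u(t)$ by $u_j(t)=0$ and, for $i\ne j$,
$$u_i(t)=\sigma_i\ \text{ if }\sigma_i=\sigma_i',\qquad u_i(t)=t\sigma_i\ \text{ otherwise}.$$
For $t\le0$, we have $u(t)\in K_+\cap K_-$. For $t>0$, we have $u(t)\in K_+$ and $w(u(t))\ge t$.

Let $t_l=(\cos(l\pi/D)-1)/4$ for $0\le l\le D$, and let $t_*=1/(8D^2)$. Let $\gamma_l$ be the Lagrange weights that express the value at $t_*$ of a polynomial of degree at most $D$ through its values at the $t_l$. These weights sum to $1$ and have signs $(-1)^l$. Applying them to the Chebyshev polynomial $T_D(1+4t)$ gives
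$$\sum_l|\gamma_l|=T_D(1+4t_*)\le T_D(\cosh(1/D))=\cosh1<2.$$

Form one measure with unit mass at $t_*$ and masses $(\gamma_l)_-$ at the $t_l$. Form another with masses $(\gamma_l)_+$ at the $t_l$. They have the same total mass, which lies in $[1,2]$. Normalize them and map them by $u(\cdot)$ to obtain $\mu_+$ and $\mu_-$. Then $\int w\,d\mu_+\ge t_*/2$. Every monomial $u(t)^\alpha$ is zero or of the form $\pm t^i$. Its two integrals agree if $i\le D$ and otherwise differ by at most $2^{1-D}$.

Repeat the construction with the values $0$ and $1$ exchanged, and average the two pairs. Lemma 2 then applies with $\omega=t_*/4$ and $D=\lceil\log_2n\rceil$, for large $n$. ∎

## 6. CONCLUSIONS AND FUTURE WORK

With Gaussian or Poisson observations and otherwise arbitrary bounded fields, a box-counting boundary gives a polynomial rate for one threshold. Among Boolean combinations of thresholds, it does so only for parities. For the conjunction of two thresholds the minimax risk is $\exp(-(1+o(1))\sqrt{\log n})$, so accuracy $\epsilon$ requires $\exp((1+o(1))\log^2(1/\epsilon))$ samples. This limit holds for every estimator, including those based on trees.

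Several questions remain. Inequality (6) is special to two variables, and we have not determined the constant in Theorem 2(b) for $m\ge3$. The exact logarithmic rate in Theorem 2(c) is also not determined here, and it may depend on the rule. Our lower bounds use the analytic dependence of the likelihood on the field, so they do not cover uniform noise, which was used in the experiments of [1]. Finally, it would be useful to know how the rate changes under a weak modulus of continuity for the fields.
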